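# Two-Sided Mixing Time Bounds for Adjusted Hamiltonian Monte Carlo with a Contractive Proposal Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give upper and lower bounds on the total variation distance to equilibrium of Metropolis-adjusted Hamiltonian Monte Carlo (HMC) started at a fixed point. They hold in high dimension $d$, for a fixed short duration and any step size $h=O(d^{-1/4})$. We assume that the Hessian of the potential is bounded and Frobenius-Lipschitz, and that the unadjusted chain contracts in Wasserstein distance with dimension-free constants. Neither a warm start nor a high acceptance rate is needed. For every starting point, the distance at time $m$ equals, up to any fixed error, the probability that fewer than $\tau\pm O(\log\log m)$ proposals have been accepted. Here $\tau$ is the mixing time of the unadjusted chain. For summable interactions and delocalized starting points, as in weakly interacting convex mean-field models, the mixing time at fixed accuracy has the exact order $\sum_{k<\tau}\exp(b_k^+)$, where $b_k$ is the mean energy error in step $k$ of the unadjusted chain. We also show that appending one Gaussian coordinate makes adjusted HMC mix in $O(\log d)$ steps from an explicit deterministic point.

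## 1. Introduction

How long does Hamiltonian Monte Carlo take to reach equilibrium from a given point? Each step draws a Gaussian velocity and runs the Verlet integrator with step size $h$ for a time $T$. Unadjusted HMC (uHMC) always moves to the endpoint. Adjusted HMC moves there with probability $\min(1,e^{-\Delta})$, where $\Delta$ is the energy error, and therefore preserves the target $\mu$. The classical tuning is $h=\ell d^{-1/4}$, at which a fixed fraction of proposals is rejected in equilibrium [3].

Bou-Rabee and Eberle [4] showed that Wasserstein contraction and a one-shot coupling give a total variation (TV) mixing time $O(\log d)$ for uHMC. They left open how coupling methods could yield sharp bounds for the adjusted chain. The difficulty is that two nearby copies separate by order $\sqrt d$ whenever only one of them accepts.

Later upper bounds restrict either the step size or the initial state. Bou-Rabee and Oberdörster [7] couple adjusted chains in a regime where rejections are rare. Chen, Gatmiry and Jiang [8] reach the $d^{1/4}$ scaling from a warm start, and Zhang, Altschuler and Chewi [19] produce such a start by an unadjusted phase. Oberdörster [15] treats adjusted kinetic Langevin dynamics from an implicitly defined set of large equilibrium mass. In the other direction, slow transients and lower bounds are known for particular targets [10, 14]. We know of no matching bounds for adjusted HMC from general starting points at $h\asymp d^{-1/4}$, where acceptance probabilities can be exponentially small in $\sqrt d$.

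Our approach is to discard the rejections and compare the sequence of accepted states with uHMC. Conditioning on acceptance tilts the law of the velocity. If the acceptance probability is $a$, the tilt has size $O(\sqrt{\log(1/a)})$ in Wasserstein distance, and contraction of uHMC erases it. A state that the chain manages to leave within $m$ steps is unlikely to have $a\ll1/m$. Hence the rejections mainly change the clock.

We now summarize the results. All assume large $d$, a fixed short duration, $h\le\ell d^{-1/4}$, a bounded and Frobenius-Lipschitz Hessian, and dimension-free contraction of uHMC. Let $P$ be the adjusted kernel, $A_m$ the number of acceptances up to time $m$, and $\tau$ the mixing time of uHMC from $x$. Theorem 3 states that for every $x$ and $m$,
$$\mathbb P_x[A_m\le\tau-r]-\varepsilon\ \le\ \mathrm{TV}(\delta_xP^m,\mu)\ \le\ \mathbb P_x[A_m\le\tau+r]+\varepsilon,$$
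with $r=O_\varepsilon(1)+O(\log\log m)$. For summable interactions and delocalized starting points, Theorem 4 evaluates the clock:
$$t_{\rm mix}(\varepsilon,x)\ \asymp_\varepsilon\ \sum_{k<\tau}e^{b_k^+}.$$
The right side depends only on the unadjusted chain. It covers logarithmic mixing, stretched exponential mixing and the range between.

Theorem 5 shows that one auxiliary coordinate lets ordinary adjusted HMC, with a constant step size, mix from a deterministic point in $O(d^{1/4}\log d)$ gradient evaluations. This is a statement about HMC itself; other samplers have a smaller exponent [9]. Throughout, the accuracy $\varepsilon$ is fixed, and we do not track the dependence on it.

## 2. Main Results

### 2.1. Notation

We write $\mathcal W^1$ for the Euclidean $L^1$-Wasserstein distance, $\gamma=\mathcal N(0,I_d)$, and $t^+=\max(t,0)$. For vectors, $|\cdot|_p$ is the $\ell^p$ norm and $|\cdot|=|\cdot|_2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

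### 2.2. The adjusted and unadjusted chains

Let $\mu(dx)=\mathcal Z^{-1}e^{-U(x)}dx$ be a probability measure, $H(x,v)=U(x)+|v|^2/2$ and $\Pi=\mu\otimes\gamma$. A Verlet step $\theta:(q_j,v_j)\mapsto(q_{j+1},v_{j+1})$ is given by
$$w_j=v_j-\tfrac h2\nabla U(q_j),\qquad q_{j+1}=q_j+hw_j,\qquad v_{j+1}=w_j-\tfrac h2\nabla U(q_{j+1}).$$
If $(q_0,v_0)=(x,v)$, summation gives
$$q_j=x+jhv-\sum_{i<j}\omega_{ji}\nabla U(q_i),\qquad \omega_{ji}\ge0,\quad\sum_{i<j}\omega_{ji}=\tfrac12(jh)^2.\tag{1}$$
With $N=T/h\in\mathbb N$, put $\tilde q_T(x,v)=q_N$ and
$$\Delta=H\circ\theta^N-H,\qquad\alpha=e^{-\Delta^+},\qquad a(x)=\int\alpha(x,v)\,\gamma(dv),\qquad\phi=\log(1/a).$$

Let $\xi_0,\xi_1,\dots$ be independent with law $\gamma$. The uHMC chain is $\tilde X_{k+1}=\tilde q_T(\tilde X_k,\xi_k)$, with kernel $\tilde\pi$. The adjusted chain moves from $X_m$ to $\tilde q_T(X_m,\xi_m)$ with probability $\alpha(X_m,\xi_m)$ and otherwise stays. Its kernel $P$ is reversible for $\mu$, because $\theta^N$ followed by a velocity flip is a volume-preserving involution.

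Let $A_m$ count the acceptances among the first $m$ proposals. Put $\sigma_k=\min\{m:A_m=k\}$, and call $J_k=X_{\sigma_k}$ the *jump chain*.

### 2.3. Assumptions

**Assumption 1.** There are positive constants $L,L_F,M,c,T,\ell$ such that:

- **(H1)** $U\in C^3$, $\nabla U(0)=0$ and $\|D^2U\|\le L$.
- **(H2)** $\|D^2U(x)-D^2U(y)\|_F\le L_F|x-y|$ for all $x,y$.
- **(H3)** $\mathcal W^1(\delta_x\tilde\pi^k,\delta_y\tilde\pi^k)\le Me^{-ck}|x-y|$ for all $x,y$ and $k\ge0$.
- **(H4)** $LT^2\le1/6$, $T/h\in\mathbb N$ and $h\le\ell d^{-1/4}$.

This assumption is in force throughout. Condition (H2) is the smoothness condition of [8, 15, 19]. Condition (H3) is the two-point form of the contraction hypothesis in [4]. The constant $\ell$ may be large.

By (H3), $\tilde\pi$ has a unique invariant law $\tilde\mu$ with finite first moment. For a starting point $x$, define
$$\tau=\tau(x)=\min\{k:\mathrm{TV}(\delta_x\tilde\pi^k,\tilde\mu)\le\tfrac14\},\qquad W_k=\mathcal W^1(\delta_x\tilde\pi^k,\tilde\mu),$$
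$$t_{\rm mix}(\varepsilon,x)=\min\{m:\mathrm{TV}(\delta_xP^m,\mu)\le\varepsilon\}.$$
Since $\tilde\mu$ has a density, $\tau\ge1$. The next assumption is needed only for Theorem 4.

**Assumption 2.** There are constants $L_S,R$ such that:

- **(H5)** (Summable interactions.) $U\in C^4$, and $\sum_{i_2,\dots,i_s}|\partial_{i_1}\cdots\partial_{i_s}U(y)|\le L_S$ for all $y$, all $i_1$ and $s=2,3,4$.
- **(H6)** (Delocalized start.) $\sup_{k\ge0}\mathbb E_x|\tilde X_k|_6\le Rd^{1/6}$.

The letter $C$ denotes constants that depend only on the parameters in the assumptions, and never on $d$, $h$ or $x$. Subscripts indicate further dependence. "Large $d$" means that $d$ exceeds such a constant, and the $o(1)$ terms are uniform in the same sense.

### 2.4. TV bounds for adjusted HMC

**Theorem 3.** *Suppose Assumption 1 holds and $d$ is large. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that for all $x\in\mathbb R^d$ and $m\ge0$,*
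$$\mathbb P_x[A_m\le\tau(x)-r]-\varepsilon\ \le\ \mathrm{TV}(\delta_xP^m,\mu)\ \le\ \mathbb P_x[A_m\le\tau(x)+r]+\varepsilon,$$
*where $r=\lceil C_\varepsilon+c^{-1}\log\log(m+3)\rceil$.*

*Proof.* We use the notation and results of Section 3. Let $\Lambda=\log(4(m+1)/\varepsilon)$ and $D=\{\phi\le\Lambda\}$. The costs of the chain $Y=Y^D$ satisfy $\kappa_j^2\le\min(\phi(Y_j),\Lambda)$. The chains $J$ and $Y$ agree up to index $A_m$ unless one of the first $m$ proposals is accepted from a state outside $D$. This has probability at most $me^{-\Lambda}\le\varepsilon/4$.

For the lower bound we may assume $2\le r\le\tau$. Proposition 14(a) with $k=\tau-r+1$ and Lemma 10(b) give the bound with error $\varepsilon/4+C\sqrt\Lambda\,e^{-cr}$. This is at most $\varepsilon$ if $C_\varepsilon$ is large.

For the upper bound take $k=\tau+\lceil c^{-1}\log\Lambda\rceil+1$. Since $\Gamma_\tau(1)\le C\sqrt\Lambda$, Lemmas 10(b) and 12 give $W_{k-1}+\Gamma_{k-1}(1)\le C$. Apply Proposition 14(b) with accuracy $\varepsilon/2$, and note that $\sigma_k>m-n_0$ implies $A_m<k+n_0$. ∎

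**Theorem 4 (Order of the mixing time).** *Suppose Assumptions 1 and 2 hold, and set*
$$b_k=\mathbb E_x\,\Delta(\tilde X_k,\xi_k),\qquad S(x)=\sum_{k=0}^{\tau(x)-1}e^{b_k^+}.$$
*For each $\varepsilon\in(0,1/2)$ there are $C_\varepsilon,d_\varepsilon$ such that for $d\ge d_\varepsilon$,*
$$C_\varepsilon^{-1}S(x)\ \le\ t_{\rm mix}(1-\varepsilon,x)\ \le\ t_{\rm mix}(\varepsilon,x)\ \le\ C_\varepsilon S(x).$$

The proof is in Section 6. In this setting $\tau\le C\log d$, so
$$\log t_{\rm mix}(\varepsilon,x)=\max_{k<\tau}b_k^++O_\varepsilon(\log\log d).$$
Thus mixing is polylogarithmic if and only if $\max_{k<\tau}b_k^+=O(\log\log d)$. Negative energy errors cause no delay, however large they are. The next result, proved in Section 7, supplies them deliberately.

**Theorem 5 (One auxiliary coordinate).** *Suppose Assumption 1 holds. There is a constant $\beta$ with the following property. Adjusted HMC with the same $T$ and $h$ for the potential*
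$$\bar U(x,z)=U(x)+\tfrac L2z^2,\qquad(x,z)\in\mathbb R^d\times\mathbb R,$$
*started at $(0,d^\beta)$, has $\varepsilon$-mixing time at most $C_\varepsilon\log d$ for all $\varepsilon\in(0,1)$ and $d\ge d_\varepsilon$.*

The first $d$ coordinates then have a law within $\varepsilon$ of $\mu$. The extra coordinate acts as an energy reservoir, much like Creutz's demon [11].

### 2.5. Examples

#### 2.5.1. Asymptotically strongly convex potentials

Suppose (H1) holds and $(x-y)\cdot(\nabla U(x)-\nabla U(y))\ge K|x-y|^2$ whenever $|x-y|\ge\mathcal R$, where $K>0$. The coupling of [5] gives (H3) with dimension-free constants once $T$ and $h$ are small in terms of $K,L,\mathcal R$. Explicit constants are listed in [4, Section 2.5.1]. With (H2) and (H4), Theorems 3 and 5 therefore apply to these possibly non-convex potentials.

#### 2.5.2. Convex mean-field models

For $n$ particles $x^i$ in a space of fixed dimension, let
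$$U(x)=\sum_iV(x^i)+\frac{\epsilon}{n}\sum_{i\ne j}W(x^i-x^j).$$
Assume that $V,W\in C^4$ have bounded derivatives of orders two to four, and that $\nabla V(0)=0$. Put
$$L=\sup\|D^2V\|+4|\epsilon|\sup\|D^2W\|,\qquad K=\inf\lambda_{\min}(D^2V)-4|\epsilon|\sup\|D^2W\|.$$
Assume $K>0$, $L^2T^2\le K$ and (H4). Then (H1) and (H5) hold, and (H5) implies (H2) by the Cauchy–Schwarz inequality.

To check (H3) and (H6), use the norm $(\sum_i|x^i|^p)^{1/p}$ with $p=2$ or $6$. In the induced operator norm, $\|D^2U\|\le L$ and $\|I-\frac{T^2}2D^2U\|\le1-KT^2/2$. Differentiating (1) gives $\|D_xq_j-I\|\le\frac6{11}LT^2$. Inserting this back into the differentiated formula yields
$$\|D_xq_N\|\le1-\tfrac12KT^2+\tfrac3{11}L^2T^4\le1-\tfrac15KT^2.$$
For $p=2$ this proves (H3). For $p=6$, together with $\mathbb E|\tilde q_T(0,\xi_0)|_6\le Cd^{1/6}$, it gives $\sup_k\mathbb E_x|\tilde X_k|_6\le C(|x|_6+d^{1/6})$.

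Hence Theorem 4 applies to every initial configuration with bounded empirical sixth moment. We do not cover the non-convex confinements of [4], where the stated Euclidean contraction prefactor grows with $n$.

#### 2.5.3. The standard Gaussian

Let $U=|x|^2/2$ and $|x|\le R\sqrt d$. After a rotation, Section 2.5.2 applies. Put $\varrho=\cos(N\arccos(1-h^2/2))$ and $s^2=(1-h^2/4)^{-1}$. Then $\tilde X_k\sim\mathcal N(\varrho^kx,s^2(1-\varrho^{2k})I_d)$, so $\tau\asymp\log d$. By the energy identity (9) below,
$$b_k=\tfrac{h^2}8(1-\varrho^2)\varrho^{2k}(s^2d-|x|^2).$$
Since $h^2(s^2-1)d=O(1)$, Theorem 4 gives
$$t_{\rm mix}(\varepsilon,x)\ \asymp_\varepsilon\ \log d+\exp\Big(\tfrac{h^2}8(1-\varrho^2)(d-|x|^2)\Big).$$

## 3. Key Ingredients of the Proofs

Throughout this section $d$ is large. We use Gaussian concentration: if $G$ is $l$-Lipschitz, then
$$\gamma\big(e^{t(G-\gamma G)}\big)\le e^{t^2l^2/2},\qquad\gamma\big(e^{(G-\gamma G)^2/(4l^2)}\big)\le\sqrt2.\tag{2}$$
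We also use the following implication, for $Z,B\ge0$ with $B$ measurable with respect to a $\sigma$-field $\mathcal F$:
$$\mathbb E[e^{Z^2}\mid\mathcal F]\le2e^{B^2}\quad\Longrightarrow\quad\|Z\|_p\le\|B\|_p+C\sqrt p\quad(p\ge1).\tag{3}$$
It holds because $Z\le B+\sqrt{(Z^2-B^2)^+}$ and $\mathbb Ee^{(Z^2-B^2)^+}\le3$.

### 3.1. Two estimates for a single proposal

The next two lemmas are proved in Sections 4 and 5, without using (H3) or the rest of this section.

**Lemma 6 (Overlap).** *For measurable $f\ge0$ and all $x,y$,*
$$(\tilde\pi f(x))^2\le e^{C|x-y|^2}\,\tilde\pi(f^2)(y).$$
*Consequently $\mathrm{TV}(\delta_x\tilde\pi,\delta_y\tilde\pi)\le C|x-y|$.*

**Lemma 7 (Energy error in equilibrium).** *For every $\lambda>0$ and $d\ge d_\lambda$, we have $\Pi(e^{\lambda|\Delta|})\le C_\lambda$.*

Jensen's inequality gives $\phi(x)\le\int\Delta^+(x,v)\gamma(dv)$. Changing variables by the involution of Section 2.2 gives $\mu\tilde\pi f=\int f(x)e^{-\Delta(x,v)}d\Pi$. Hence Lemma 7, with the Jensen and Cauchy–Schwarz inequalities, implies
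$$\mu(e^{\lambda\phi})\le C_\lambda\ \ (d\ge d_\lambda),\qquad\mu\tilde\pi f\le C\mu(f^2)^{1/2},\qquad\mu(B)^2\le C\,\mu\tilde\pi(B).\tag{4}$$

### 3.2. Chains with tilted velocities

**Definition 8.** A *tilted chain* is a process $Y_{k+1}=\tilde q_T(Y_k,V_k)$, adapted to a filtration $(\mathcal F_k)$, such that given $\mathcal F_k$ the velocity $V_k$ has a density $\rho_k$ with respect to $\gamma$. Its *costs* and *discounted costs* are
$$\kappa_k=\big(\log\gamma(\rho_k^2)\big)^{1/2},\qquad\Gamma_k(p)=\sum_{j=0}^ke^{-c(k-j)}\|\kappa_j\|_p,\qquad\Gamma_{-1}=0.$$

The uHMC chain has zero costs. The jump chain has $\rho_k=\alpha(J_k,\cdot)/a(J_k)$, so $\kappa_k^2\le\phi(J_k)$. It preserves the law $a\mu/\mu(a)$. Given the past up to $\sigma_k$, the holding time $\sigma_{k+1}-\sigma_k$ is geometric with mean $1/a(J_k)$; see, for example, [13].

For a Borel set $D$, let $Y^D$ follow $J$ up to the first index at which $J_k\notin D$, and use fresh velocities with law $\gamma$ from there on. This is a tilted chain whose costs vanish from that index on.

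The first estimate adapts the standard telescoping argument for contractive chains; compare [12].

**Lemma 9.** *For every tilted chain, every 1-Lipschitz $g$ and $p\ge1$,*
$$\|g(Y_k)-\tilde\pi^kg(Y_0)\|_p\le C\big(\sqrt p+\Gamma_{k-1}(p)\big).$$

*Proof.* Put $G_j(v)=(\tilde\pi^{k-1-j}g)(\tilde q_T(Y_j,v))$ and $D_j=G_j(V_j)-\gamma(G_j)$. The difference in question equals $\sum_{j<k}D_j$. By (H3) and (7), $G_j$ is $l_j$-Lipschitz with $l_j=2TMe^{-c(k-1-j)}$. By Cauchy–Schwarz and (2),
$$\mathbb E\big[e^{D_j^2/(8l_j^2)}\mid\mathcal F_j\big]\le2^{1/4}e^{\kappa_j^2/2}.$$
Thus (3) gives $\|D_j\|_p\le Cl_j(\sqrt p+\|\kappa_j\|_p)$. Sum over $j$. ∎

Part (b) of the next lemma is a $\mathcal W^1$ version of an argument of Pedrotti and Salez [16].

**Lemma 10.**

*(a) For 1-Lipschitz $g$, $\mu(|g-\tilde\mu g|)\le C$. In particular $\mathcal W^1(\mu,\tilde\mu)\le C$.*

*(b) We have $W_k\le C$ for $k\ge\tau$, and $W_k\ge e^{c(\tau-k)}/C$ for $k\le\tau-2$. Moreover $W_0\le|x|+C\sqrt d$, so that $\tau\le C\log(d+|x|)$.*

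*Proof.* (a) By truncation we may take $g$ bounded. Start the jump chain in $a\mu/\mu(a)$. By (4),
$$\|\kappa_j\|_2^2\le\mu(a\phi)/\mu(a)\le1/\mu(a)\le\mu(1/a)\le C.$$
Apply Lemma 9 with $p=2$ and let $k\to\infty$. Since $\tilde\pi^kg\to\tilde\mu g$ boundedly, we get $\mu(a|g-\tilde\mu g|^2)\le C$. Cauchy–Schwarz and $\mu(1/a)\le C$ prove (a).

(b) Apply Lemma 9 to uHMC. It shows that a 1-Lipschitz $g$ has variance at most $C$ under $\delta_x\tilde\pi^k$, and hence also under the limit $\tilde\mu$. Each of $\delta_x\tilde\pi^\tau$ and $\tilde\mu$ therefore gives mass at least $3/4$ to the set where $g$ is within $C$ of its own mean. These two sets intersect, since the TV distance is at most $1/4$. Thus $W_\tau\le C$, and (H3) extends this to $k\ge\tau$.

For $k\le\tau-2$, Lemma 6 and (H3) give
$$\tfrac14<\mathrm{TV}(\delta_x\tilde\pi^{\tau-1},\tilde\mu)\le CW_{\tau-2}\le Ce^{-c(\tau-k)}W_k.$$
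Finally, $\mathcal W^1(\delta_0,\tilde\mu)\le\sum_kMe^{-ck}\,\mathbb E|\tilde q_T(0,\xi_0)|\le C\sqrt d$. ∎

One further step controls observables that are merely measurable.

**Lemma 11.** *For every tilted chain started at $x$, every measurable $F\ge0$ and $p\ge1$,*
$$\|F(Y_{k+1})\|_p\le C\Big(\sqrt p+W_k+\Gamma_k(p)+\sqrt{\log\mu(e^{8F^2})}\Big).$$

*Proof.* Assume that the last term is finite, and define the 1-Lipschitz function
$$g(y)=\inf_z\Big\{|y-z|+\sqrt{\log\tilde\pi e^{4F^2}(z)}\Big\}.$$
By Lemma 6, $\log\tilde\pi e^{2F^2}\le Cg^2$. Cauchy–Schwarz then gives
$$\mathbb E\big[e^{F(Y_{k+1})^2}\mid\mathcal F_k\big]\le\exp\big(\kappa_k^2/2+Cg(Y_k)^2\big).$$
By (3) and Lemma 9, $\|F(Y_{k+1})\|_p\le C(\sqrt p+\Gamma_k(p)+\tilde\pi^kg(x))$. By Lemma 10(a), $\tilde\pi^kg(x)\le W_k+C+\mu(g)$. Choosing $z=y$ in the infimum, and using Jensen's inequality and (4), we obtain
$$\mu(g)\le\sqrt{\log\mu\tilde\pi e^{4F^2}}\le C+\sqrt{\log\mu(e^{8F^2})}.\qquad∎$$

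A large cost may push the chain to a state where the next cost is large again. The following lemma shows that this feedback dies out after step $\tau$.

**Lemma 12.** *Let $Y$ be a tilted chain started at $x$, and let $k_0\ge\tau$. Suppose $\kappa_j^2\le\phi(Y_j)+C$ for $j>k_0$. Then*
$$\Gamma_k(1)\le e^{-c(k-k_0)/2}\,\Gamma_{k_0}(1)+C\qquad(k\ge k_0).$$
*If also $\kappa_0=\dots=\kappa_{k_0}=0$, then $\mathbb E[1/a(Y_k)]\le C$ for all $k>k_0$.*

*Proof.* Apply Lemma 11 to $F=\lambda\sqrt\phi$. By (4) and Lemma 10(b), for $k\ge k_0$,
$$\big\|\sqrt{\phi(Y_{k+1})}\big\|_p\le C_\lambda+\frac C\lambda\big(\sqrt p+\Gamma_k(p)\big),\tag{5}$$
where $C$ does not depend on $\lambda$. We have $\Gamma_{k+1}(p)=e^{-c}\Gamma_k(p)+\|\kappa_{k+1}\|_p$. For sufficiently large fixed $\lambda$, it follows that $\Gamma_{k+1}(p)\le e^{-c/2}\Gamma_k(p)+C_\lambda+\sqrt p$. Hence
$$\Gamma_k(p)\le e^{-c(k-k_0)/2}\Gamma_{k_0}(p)+C_\lambda+C\sqrt p,$$
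which proves the first claim.

If $\Gamma_{k_0}=0$, substitution in (5) gives $\|\sqrt{\phi(Y_{k+1})}\|_p\le C_\lambda+C\sqrt p/\lambda$. Therefore
$$\mathbb Ee^{\phi(Y_{k+1})}\le\sum_{n\ge0}\frac{(C_\lambda+Cn/\lambda^2)^n}{n!},$$
and the series converges for a large fixed $\lambda$. ∎

### 3.3. Relaxation near equilibrium

We next show that the adjusted chain relaxes bounded observables in a dimension-free time. The argument uses uniform positivity improvement, in the spirit of [1].

**Lemma 13.** *For each $\eta\in(0,1/2)$ there is $n_\eta$, independent of $d$ and $h$, such that $\mathrm{Var}_\mu(P^{n_\eta}f)\le4\eta$ for all measurable $f$ with values in $[0,1]$.*

*Proof.* We first find $n\ge1$ and $\delta>0$, depending on $\eta$ but not on $d$ or $h$, such that
$$\int_AP^n1_B\,d\mu\ge\delta\qquad\text{whenever }\mu(A),\mu(B)\ge\eta.\tag{6}$$
Couple $\mu$ and $\tilde\mu$ with mean distance at most $C$. By (4), Markov's inequality and Lemma 6, for every $t>0$,
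$$\eta^2/C\le\mu\tilde\pi(B)\le C/t+e^{Ct^2}\tilde\mu(B)^{1/2}.$$
So $\tilde\mu(B)\ge\eta'$ for some $\eta'=\eta'(\eta)>0$.

By Lemma 6 and (H3), $\tilde\pi^n1_B$ is $Ce^{-cn}$-Lipschitz. Its $\tilde\mu$-mean is $\tilde\mu(B)$. For a large fixed $n$, Lemma 10(a) therefore gives
$$\int_A\tilde\pi^n1_B\,d\mu\ge\eta\eta'-Ce^{-cn}\ge\eta\eta'/2.$$

Now start uHMC in $\mu$, and let $\Sigma=\sum_{j<n}\Delta^+(\tilde X_j,\xi_j)$. Iterating (4) gives $\mu\tilde\pi^jf\le C\|f\|_{L^{2^j}(\mu)}$ for $f\ge0$. Thus $\mathbb E\Sigma\le C_n$ by Lemma 7. Retaining only the paths on which all $n$ proposals are accepted, we get
$$\int_AP^n1_B\,d\mu\ge\mathbb E\big[1_A(\tilde X_0)1_B(\tilde X_n)e^{-\Sigma}\big]\ge e^{-t}\big(\eta\eta'/2-C_n/t\big).$$
A large $t$ proves (6).

Suppose $\mathrm{Var}_\mu f>4\eta$. The positive and negative parts of $f-\mu f$ each have mean at least $2\eta$. So both sets $\{\pm(f-\mu f)\ge\eta\}$ have mass at least $\eta$. One of the sets $\{\pm(P^nf-\mu f)\ge0\}$ has mass at least $1/2$. Applying (6) to a pair with opposite signs gives
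$$\mathrm{Var}_\mu f-\mathrm{Var}_\mu(P^nf)=\iint\big(f(y)-P^nf(x)\big)^2P^n(x,dy)\,\mu(dx)\ge\eta^2\delta.$$
The variance is non-increasing under $P$, and such a drop can occur at most $1/(\eta^2\delta)$ times. ∎

### 3.4. From accepted steps to total variation

**Proposition 14.** *Start the adjusted chain at $x$, let $Y=Y^D$, and let $m\ge0$, $k\ge1$. Put $\delta=\mathbb P[J_j\ne Y_j\text{ for some }j\le\min(k,A_m)]$.*

*(a) We have*
$$\mathrm{TV}(\delta_xP^m,\mu)\ge\mathbb P[A_m<k]-\delta-C\big(1+\max_{j<k}\|\kappa_j\|_1\big)/W_{k-1}.$$

*(b) For $\varepsilon,\Omega>0$ there is a dimension-free $n_0=n_0(\varepsilon,\Omega)$ such that $W_{k-1}+\Gamma_{k-1}(1)\le\Omega$ implies*
$$\mathrm{TV}(\delta_xP^m,\mu)\le\mathbb P[\sigma_k>m-n_0]+\delta+\varepsilon.$$

*Proof.* (a) By Kantorovich duality, choose 1-Lipschitz $g_j$ with $\tilde\mu g_j=0$ and $\tilde\pi^jg_j(x)=W_j$. Let $B=\bigcup_{j<k}\{g_j>W_j/2\}$. By (H3), $\sum_{j<k}1/W_j\le C/W_{k-1}$. Markov's inequality and Lemmas 10(a) and 9 give
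$$\mu(B)\le\frac C{W_{k-1}},\qquad\sum_{j<k}\mathbb P[Y_j\notin B]\le\frac{C(1+\max_{j<k}\|\kappa_j\|_1)}{W_{k-1}}.$$
Since $X_m=J_{A_m}$, the claim follows by comparing $\mathbb P[X_m\in B]$ with $\mu(B)$.

(b) Apply Lemma 11 to $F=t1_B$. If $\mu(B)\le e^{-8t^2}$, it gives $\mathbb P[Y_k\in B]\le C(1+\Omega)/t$. Fix $t$ so that this is at most $\varepsilon/2$.

The state $J_k$ and the time $\sigma_k$ are dependent. As in [2], we handle this by Starr's maximal inequality [18]: a $\mu$-reversible Markov kernel satisfies
$$\big\|\sup_n|P^{2n}u|\big\|_{L^2(\mu)}\le2\|u\|_{L^2(\mu)}.$$
For $0\le f\le1$, apply it to $u=P^{n_0}f-\mu f$ and to $Pu$. By Lemma 13, we can choose $n_0$ independently of $f$ so that
$$B=\Big\{\sup_{n\ge n_0}|P^nf-\mu f|>\varepsilon/2\Big\}$$
has $\mu(B)\le e^{-8t^2}$. The strong Markov property at $\sigma_k$ now gives
$$|\mathbb Ef(X_m)-\mu f|\le\mathbb P[\sigma_k>m-n_0]+\delta+\mathbb P[Y_k\in B]+\varepsilon/2.\qquad∎$$

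## 4. A Priori Estimates and One-Shot Coupling Bounds

Let primes denote the trajectory started at $(x',v')$, and put $B_j=D_vq_j$. In (1), $L\sum_i\omega_{ji}\le1/12$. Subtracting, respectively differentiating, (1) gives
$$\max_j|q_j-q_j'|\le\tfrac{12}{11}\big(|x-x'|+T|v-v'|\big),\qquad\max_j\|B_j\|\le\tfrac{12}{11}T,\qquad\|B_N-TI\|\le\tfrac T{11}.\tag{7}$$
Subtracting the differentiated equations and using (H2), we find
$$\max_j\|B_j-B_j'\|_F\le\tfrac1{12}\max_j\|B_j-B_j'\|_F+C\max_j|q_j-q_j'|.$$
Consequently,
$$\|B_N-B_N'\|_F\le C\big(|x-x'|+|v-v'|\big).\tag{8}$$

The next proof uses the one-shot map of [4]. Rényi estimates for this map were developed in [6]. We include a short argument for the dimension-free bound under (H2).

*Proof of Lemma 6.* By (7), $v\mapsto\tilde q_T(y,v)/T$ is the identity plus a $\frac1{11}$-Lipschitz map, hence a $C^1$ diffeomorphism. Define $\psi$ by $\tilde q_T(x,v)=\tilde q_T(y,v+\psi(v))$. Then $D\psi=(B_N')^{-1}(B_N-B_N')$, where $(x',v')=(y,v+\psi(v))$. By (7) and (8),
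$$|\psi|\le C|x-y|,\qquad\|D\psi\|\le\tfrac15,\qquad\|D\psi\|_F\le C|x-y|.$$
Both maps $v\mapsto v\pm\psi(v)$ are diffeomorphisms. Set
$$Z_\pm=\det(I\pm D\psi)\exp\big(\mp v\cdot\psi-|\psi|^2/2\big).$$
A change of variables gives $\int G(v\pm\psi)Z_\pm\,d\gamma=\gamma(G)$ for $G\ge0$.

The power series of the logarithm shows that $\log\det(I-(D\psi)^2)\ge-2\|D\psi\|_F^2$. Hence $Z_+Z_-\ge e^{-C|x-y|^2}$. Since $\gamma(Z_-)=1$, we obtain $\gamma(1/Z_+)\le e^{C|x-y|^2}$. With $G=f(\tilde q_T(y,\cdot))$, Cauchy–Schwarz gives
$$(\tilde\pi f(x))^2=\Big(\int G(v+\psi)\,d\gamma\Big)^2\le\gamma(G^2)\,\gamma(1/Z_+).$$
This is the first claim. It bounds the $\chi^2$-divergence between the two transition laws by $e^{C|x-y|^2}-1$, which implies the TV bound. ∎

## 5. Energy Error Bounds

Expand the kinetic energy in each Verlet step and use the remainder formula of the trapezoidal rule. This gives the identity
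$$\Delta=\frac{h^2}8\big(|\nabla U(q_N)|^2-|\nabla U(q_0)|^2\big)-\frac{h^3}2\sum_{j<N}\int_0^1s(1-s)\,D^3U(q_j+shw_j)[w_j,w_j,w_j]\,ds.\tag{9}$$

Moment bounds for the energy error under (H2) appear in [8, 15], and [15] also uses the midpoint coordinates below. Lemma 12 requires exponential moments of arbitrarily large fixed order. We obtain them from the Maurey–Pisier inequality [17, Theorem 2.2]. For a $C^1$ map $f:\mathbb R^d\to\mathbb R^n$ with $f$ and $Df$ of polynomial growth, a convex $\Psi\ge0$, and independent $\xi,\xi'\sim\gamma$, it states that
$$\mathbb E\Psi\big(f(\xi)-\gamma f\big)\le\mathbb E\Psi\big(\tfrac\pi2Df(\xi)\xi'\big).\tag{10}$$
For scalar $f$ it implies $\gamma(e^f)\le e^{\gamma f}\,\gamma(e^{2|\nabla f|^2})$.

We first bound a Gaussian chaos; compare [19, Lemma 3.2].

**Lemma 15.** *Let $A$ be a symmetric 3-tensor whose contractions satisfy $\|A[u]\|_F\le|u|$ for all $u$. Then $\mathbb E\exp(c_1|A[\xi,\xi]|)\le e^{C\sqrt d}$, with universal constants $c_1,C>0$.*

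*Proof.* The mean of $A[\xi,\xi]$ has norm at most $\sqrt d$, because $|\operatorname{tr}A[u]|\le\sqrt d\,|u|$. By (10) and (2), it suffices to bound, for a small $t>0$,
$$\mathbb Ee^{t|A[\xi]\xi'|}\le\mathbb E\exp\big(t|\xi|+t^2\|A[\xi]\|^2/2\big).$$
Put $A_i=A[e_i]$. Symmetry gives $\sum_iA_i^2\preceq I$. By Wick's formula and $\operatorname{tr}(A_iA_jA_iA_j)\le\operatorname{tr}(A_i^2A_j^2)$,
$$\mathbb E\|A[\xi]\|^4\le\mathbb E\operatorname{tr}\big(A[\xi]^4\big)\le3\operatorname{tr}\Big(\big(\textstyle\sum_iA_i^2\big)^2\Big)\le3d.$$
Thus $\|A[\xi]\|$ is a 1-Lipschitz function of $\xi$ with mean at most $(3d)^{1/4}$. Cauchy–Schwarz and (2) finish the proof. ∎

*Proof of Lemma 7.* Let $\mathcal E=H\circ\theta-H$. We first show that
$$\Pi\big(e^{\lambda|\mathcal E|/h}\big)\le C_\lambda.\tag{11}$$

*Step 1: midpoint coordinates.* Put $r=h/2$, $w=v-r\nabla U(x)$ and $y=x+rw$. This change of variables preserves volume. Define
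$$G_y(w)=U(y-rw)+rw\cdot\nabla U(y-rw)+\tfrac{r^2}2|\nabla U(y-rw)|^2.$$
Then $H=|w|^2/2+G_y(w)$, and $\mathcal E=G_y(-w)-G_y(w)$ is odd in $w$. Moreover,
$$\nabla G_y(w)=-r^2D^2U(y-rw)\big(w+r\nabla U(y-rw)\big).$$
Set
$$Q=|w|+|\nabla U(y)|,\qquad\Xi=\frac1h\int_{-r}^r\big|D^3U(y+sw)[w,w]\big|\,ds.$$
The formula for $\nabla G_y$ gives $|\nabla G_y|+|\nabla_w\mathcal E|\le Ch^2Q$, and also $|\nabla_w\mathcal E|\le Ch^3(\Xi+Q)$.

Let $\nu(dy)=\mathcal Z^{-1}\gamma(e^{-G_y})\,dy$ be the law of $y$ under $\Pi$. Apply the scalar form of (10) to $f=\pm\lambda\mathcal E/h-G_y$. By oddness and Jensen's inequality, $e^{\gamma f}\le\gamma(e^{-G_y})$. Therefore
$$\Pi\big(e^{\pm\lambda\mathcal E/h}\big)\le\int\exp\Big(C_\lambda h^4Q^2+C_\lambda\min(h^4\Xi^2,h^2Q^2)\Big)\,d(\nu\otimes\gamma).\tag{12}$$

*Step 2: tails of $Q$ and $\Xi$.* We claim that for some constant $c_0>0$,
$$(\nu\otimes\gamma)(e^{c_0Q^2})\le e^{Cd},\qquad(\nu\otimes\gamma)(e^{c_0\Xi})\le e^{C\sqrt d}.\tag{13}$$
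Since $G_y(w)\ge U(y)-Lr^2|w|^2/2$, we have $\nu\le(1-Lr^2)^{-d/2}\mu\le e^{C\sqrt d}\mu$. So it suffices to prove (13) with $(y,w)\sim\Pi$.

Translation invariance of Lebesgue measure and (H1) give $\mu(e^{u\cdot\nabla U})\le e^{L|u|^2/2}$. Averaging over $u=\xi/\sqrt{2L}$ gives $\mu(e^{|\nabla U|^2/(4L)})\le2^{d/2}$, which proves the first bound.

For $|s|\le r$ and $F\ge0$, a translation and Cauchy–Schwarz give
$$\int F(y+sw,w)\,d\Pi\le\Pi(F^2)^{1/2}\Big(\int e^{2sw\cdot\nabla U(y)+Ls^2|w|^2}d\Pi\Big)^{1/2}.$$
The last integral is at most $\gamma(e^{3Ls^2|w|^2})\le e^{C\sqrt d}$. Lemma 15 for $A=D^3U(y)/L_F$, and Jensen's inequality in $s$, prove the second bound.

*Step 3: proof of (11).* By (13) and Jensen's inequality, $(\nu\otimes\gamma)(e^{uQ^2})\le e^{Cud}$ for $0\le u\le c_0$. This covers $u=C_\lambda h^2$ when $d\ge d_\lambda$.

Split (12) according to whether $\Xi\le t\sqrt d$. Since $h^4d\le\ell^4$, this event contributes at most $C_{\lambda,t}$. By Cauchy–Schwarz and (13), its complement contributes at most $\exp((C_\lambda-c_0t)\sqrt d/2)$. Taking $t=C_\lambda/c_0$ proves (11).

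*Step 4: composition.* Let $\rho$ have finite relative entropy with respect to $\Pi$. Let $\rho_j$ be its image under $\theta^j$, and $D_j=\mathrm{KL}(\rho_j\,\|\,\Pi)$. Volume preservation gives $D_{j+1}=D_j+\rho_j(\mathcal E)$. The entropy inequality and (11) give $\rho_j(|\mathcal E|)\le\frac h\lambda(D_j+C_\lambda)$. Hence $D_j+C_\lambda\le e^{T/\lambda}(D_0+C_\lambda)$ for $j\le N$, and
$$\rho(|\Delta|)\le\sum_{j<N}\rho_j(|\mathcal E|)\le\frac T\lambda e^{T/\lambda}(D_0+C_\lambda).$$
The Gibbs variational principle yields $\log\Pi(e^{\lambda'|\Delta|})\le C_\lambda$ for $\lambda'=\lambda e^{-T/\lambda}/T$. This can be made arbitrarily large. ∎

## 6. Proofs for Summable Interactions

Here Assumption 2 also holds. Let $\mathcal B=\{y:|y|_6\le(4R+8)d^{1/6}\}$ and $\mathcal G=\mathcal B\times\mathcal B$. By Markov's inequality, each of $\xi_k$ and $\tilde X_k$ lies in $\mathcal B$ with probability at least $3/4$.

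### 6.1. The energy error away from equilibrium

**Lemma 16.** *If $z\in\mathcal G$, $z'\in\mathbb R^{2d}$ and $\delta=|z-z'|$, then*
$$|\Delta(z)|\le C\sqrt d,\qquad|\Delta(z')-\Delta(z)|\le C\big(\delta+d^{-1/2}\delta^3\big).$$

*Proof.* By (H5), symmetry and Hölder's inequality,
$$|D^sU[u_1,\dots,u_s]|\le L_S\prod_i|u_i|_{p_i}\qquad\text{if }\sum_i1/p_i=1,\quad s=2,3,4.$$
So $\theta$ is $(1+Ch)$-Lipschitz in both $\ell^2$ and $\ell^6$, and it fixes the origin. Along the trajectory from $z$ we thus have $|w_j|_p+|\nabla U(q_j)|_p\le Cd^{1/p}$ for $2\le p\le6$. Also $|q_j'-q_j|+|w_j'-w_j|\le C\delta$. By (9), $|\Delta(z)|\le Ch^2d\le C\sqrt d$.

Write $w'=w+u$. For corresponding points $y,y'$ on the two trajectories,
$$\begin{aligned}\big|D^3U(y')[w',w',w']-D^3U(y)[w,w,w]\big|&\le C\big(|y'-y||w|_6^3+|w|_4^2|u|+|w|_\infty|u|^2+|u|^3\big)\\&\le C\big(\sqrt d\,\delta+d^{1/4}\delta^2+\delta^3\big)\le C\big(\sqrt d\,\delta+\delta^3\big).\end{aligned}$$
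The squared gradients in (9) change by at most $C(\sqrt d\,\delta+\delta^2)$. Multiply by $h^2\le\ell^2d^{-1/2}$. ∎

The next lemma shows that conditioning on acceptance has bounded cost, even when acceptance is exponentially unlikely.

**Lemma 17.** *There is a $C$-Lipschitz function $b:\mathbb R^d\to\mathbb R$ such that for all $y\in\mathcal B$ and $k\ge0$,*
$$|\phi(y)-b(y)^+|\le C,\qquad\int\frac{\alpha(y,v)^2}{a(y)^2}\,\gamma(dv)\le C,\tag{14}$$
$$|b_k-\tilde\pi^kb(x)|\le C,\qquad b_k\le C(1+W_k).\tag{15}$$

*Proof.* The set $\mathcal G$ is convex. Subdividing segments in Lemma 16 shows that $\Delta$ is $C$-Lipschitz on $\mathcal G$. Let $\hat\Delta$ be $\Delta$ composed with the Euclidean projection onto $\mathcal G$, and put $b(y)=\int\hat\Delta(y,v)\gamma(dv)$. Both functions are $C$-Lipschitz.

Let $\delta$ now denote the distance to $\mathcal G$. By Lemma 16 and $\Delta^+\ge0$,
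$$|\hat\Delta-\Delta|\le C(\delta+\delta^3),\qquad\hat\Delta^+-\Delta^+\le C\delta+C\min\big(d^{-1/2}\delta^3,\sqrt d\big)\le C(\delta+\delta^{3/2}).\tag{16}$$
Fix $y\in\mathcal B$. The function $\delta(y,\cdot)$ is 1-Lipschitz and vanishes with $\gamma$-probability at least $3/4$, so it has Gaussian tails. By (16) and (2),
$$\int\alpha(y,v)^2\,\gamma(dv)\le e^{-2b(y)^+}\int e^{2|\hat\Delta-b(y)|+C(\delta+\delta^{3/2})}\,d\gamma\le Ce^{-2b(y)^+}.$$
With probability at least $1/2$, we have both $v\in\mathcal B$ and $|\hat\Delta(y,v)-b(y)|\le C$. Hence $a(y)\ge e^{-b(y)^+}/C$. These two bounds and $a^2\le\int\alpha^2d\gamma$ give (14).

The variable $\operatorname{dist}(\tilde X_k,\mathcal B)$ vanishes with probability at least $3/4$. By Lemma 9 it has bounded moments. So (16) gives the first part of (15).

For large $d$, Lemma 10(a) and (H6) give $\mu(|\cdot|_6)\le(R+2)d^{1/6}$, so $\mu(\mathcal B)\ge3/4$. Also $\mu(\phi)\le C$ and $\mu(|b-\tilde\mu b|)\le C$. Some $y\in\mathcal B$ therefore satisfies $\phi(y)\le C$ and $|b(y)-\tilde\mu b|\le C$. By (14), $\tilde\mu b\le C$. Since $|\tilde\pi^kb(x)-\tilde\mu b|\le CW_k$, the second part of (15) follows. ∎

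### 6.2. Proof of Theorem 4

Let $Y=Y^{\mathcal B}$. By (14), its costs are bounded by $C$. Lemma 9 and (15) give $\|b(Y_k)-b_k\|_p\le C\sqrt p$ for all $p\ge1$. With (14), this yields
$$\mathbb E\big[1/a(Y_k);\,Y_k\in\mathcal B\big]\le Ce^{b_k^+},\qquad\mathbb E\big[a(Y_k);\,Y_k\in\mathcal B\big]\le Ce^{-b_k^+}.\tag{17}$$

Lemma 9 for $g=|\cdot|_6$ and (H6) give $\mathbb P[Y_k\notin\mathcal B]\le Cd^{-1/6}$. Since $|x|\le R\sqrt d$, we have $\tau\le C\log d$. So the event $E=\{Y_0,\dots,Y_\tau\in\mathcal B\}$ has probability $1-o(1)$. On $E$, the chains $J$ and $Y$ agree up to index $\tau+1$.

*Upper bound.* By (15) and Lemma 10(b), $b_\tau\le C$. Summing the mean holding times with (17) gives $\mathbb E[\sigma_{\tau+1};E]\le CS(x)$. Moreover $W_\tau+\Gamma_\tau(1)\le C$. For $m>n_0$, Proposition 14(b) with $k=\tau+1$ gives
$$\mathrm{TV}(\delta_xP^m,\mu)\le\frac{CS(x)}{m-n_0}+o(1)+\frac\varepsilon2.$$
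Since $S(x)\ge1$, this proves the upper bound.

*Lower bound.* Let $K\ge W_\tau$ be a large constant, and put
$$\tau'=\min\{k:W_k\le K\},\qquad S'=\sum_{k<\tau'}e^{b_k^+}.$$
Lemma 10(b) gives $0\le\tau-\tau'\le C_K$. By (H3) and (15), $b_k\le C_K$ for $k\ge\tau'$. Thus $S(x)\le S'+C_K$. Since $t_{\rm mix}(1-\varepsilon,x)\ge1$, it suffices to bound it below by a multiple of $S'$ when $\tau'\ge1$.

For $u>0$, call an index $k<\tau'$ *short* if $\sigma_{k+1}-\sigma_k\le ue^{b_k^+}$. A geometric variable with parameter $a$ is at most $t$ with probability at most $ta$. By (17), the probability that $k$ is short and $E$ occurs is at most $Cu$.

By Markov's inequality, with probability at least $1-Cu-o(1)$ the short indices contribute at most half of $S'$. In that case $\sigma_{\tau'}>uS'/2$. Proposition 14(a) with $k=\tau'$ and $m=\lfloor uS'/2\rfloor$ now gives
$$\mathrm{TV}(\delta_xP^m,\mu)\ge1-Cu-C/K-o(1).$$
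Choose $u$ small and $K$ large in terms of $\varepsilon$. For $d\ge d_\varepsilon$, we obtain $t_{\rm mix}(1-\varepsilon,x)\ge uS'/2$. ∎

## 7. Proof of the Result with an Auxiliary Coordinate

A proposal maps the extra coordinate to $z'=\varrho z+\varsigma\zeta$, where $\zeta$ is its velocity. By (1) and (7),
$$|\varsigma|\le2T,\qquad\tfrac{10}{11}\le\varrho\le1-\tfrac5{11}LT^2.$$
Hence $\bar U$ satisfies Assumption 1 with modified dimension-free constants. By (9), its energy error satisfies
$$\bar\Delta=\Delta(x,v)+\tfrac{h^2L^2}8(z'^2-z^2)\le\Delta(x,v)+h^2\big(C\zeta^2-z^2/C\big),\tag{18}$$
and $|\Delta(x,v)|\le Ch^2(1+|x|+|v|)^3$.

Let $k_0=\tau(0)\le C\log d$ be the unadjusted mixing time for $U$. Choose a constant $\beta$ such that $(10/11)^{k_0}d^\beta\ge2d$, and run uHMC for $\bar U$ from $(0,d^\beta)$. By Lemma 10(b) and (H3), $\mathbb E|\tilde X_k|\le C\sqrt d$. Also $z_k-\varrho^kd^\beta$ is centered with bounded variance. So with probability $1-o(1)$,
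$$z_k\ge d\quad\text{and}\quad|\tilde X_k|+|\xi_k|+|\zeta_k|\le d^{3/5}\qquad\text{for all }k\le k_0.$$
For large $d$, (18) then makes the first $k_0+1$ energy errors negative. Consider the modified chain that uses the same random inputs as the adjusted chain but accepts these proposals unconditionally. The two agree at all times with probability $1-o(1)$.

Let $Y_k$ be the first $d$ coordinates of the modified chain after $k$ moves. By (18), the acceptance probability at $(x,z)$ is at least $a(x)/C$, uniformly in $z$. Thus $Y$ is a tilted chain for $U$, with $\kappa_k=0$ for $k\le k_0$ and $\kappa_k^2\le\phi(Y_k)+C$ afterwards.

Lemma 12 shows that every holding time of the modified chain has mean at most $C$. The adjusted chain for $\bar U$ therefore satisfies
$$\mathbb P[A_m<n]\le Cn/m+o(1).$$
By Lemma 10(b), the unadjusted mixing time for $\bar U$ from $(0,d^\beta)$ is at most $C\log d$. Theorem 3 for $\bar U$, with accuracy $\varepsilon/2$ and $m=\lceil C_\varepsilon\log d\rceil$, completes the proof of Theorem 5. ∎
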